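# Conserving Phylogenetic Diversity with Monitoring: Near-Optimal Solutions to the Sequential Noah's Ark Problem on Every Tree

Claude

*Autonomous unpublished manuscript*

*Abstract.*—The Noah's Ark Problem (NAP) asks how a fixed budget should be divided among conservation projects to maximize expected phylogenetic diversity. Its usual form commits all funds before any result is known. We study the sequential form, in which each project independently either secures its taxon or leaves its prospects unchanged, and the result is seen before the next project is chosen. The best plan fixed in advance can achieve as little as $1-1/e\approx 63\%$ of the gain available in this setting, and the general theory of adaptive optimization guarantees no more. We show that the sequential NAP has a polynomial-time approximation scheme. For every fixed $\varepsilon>0$, and for arbitrary trees, costs and survival probabilities, one can compute a policy that never exceeds the budget and obtains at least $1-\varepsilon$ times the optimal sequential gain. For equal costs we also show that a greedy rule is exactly optimal for every budget in two cases: when the tree is ultrametric and unprotected taxa are certain to be lost, and when conservation reduces all extinction probabilities by a common factor. [Adaptive management; approximation scheme; greedy algorithm; Noah's Ark Problem; phylogenetic diversity.]

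Conservation projects differ in their cost, in their chance of success, and in the evolutionary history they protect. Weitzman (1998) combined these considerations in the Noah's Ark Problem (NAP), using the phylogenetic diversity (*PD*) of Faith (1992). Simianer et al. (2003) suggested that a greedy algorithm solves such problems under a molecular clock. Hartmann and Steel (2006) refuted this and identified two restricted scenarios in which a greedy algorithm is optimal. Dynamic programming solves further cases (Pardi and Goldman, 2007) and, under a mild condition on the probabilities, gives an approximation scheme (Hickey et al., 2008). The exact problem is NP-hard even with equal costs (van Iersel et al., 2024; Komusiewicz and Schestag, 2026).

All of this work selects the projects at the outset. A manager who monitors projects has more options: after a failure she can turn to a close relative, and after a success she can move to another clade. A solution is then a decision tree, possibly of exponential size, and the methods above do not apply.

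The closest results for this sequential problem come from stochastic optimization. With equal costs, a greedy policy obtains $1-1/e$ of the optimum for any coverage objective (Golovin and Krause, 2011; Asadpour and Nazerzadeh, 2016). For general coverage objectives no polynomial-time algorithm improves this constant unless P = NP (Feige, 1998). Fu et al. (2018) gave approximation schemes for sequential problems whose state can be reduced to a bounded number of values, such as finding a large value among several random variables. Here, in contrast, the state is a whole subtree. Finally, if the budget is replaced by a price on spending, index rules are available (Weitzman, 1979; Kleinberg et al., 2016; Singla, 2018), but these do not respect a fixed budget.

In this paper we show that the factor $1-1/e$ can be replaced by $1-\varepsilon$ on every phylogenetic tree, with arbitrary costs and probabilities and with no overspending (Theorem 2). We first treat a scenario with equal costs in which a greedy rule is exactly optimal (Theorem 1).

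## Phylogenetic Diversity

Consider a rooted tree with $n$ taxa at its leaves. Edge $e$ has length $\lambda_e\ge0$, and $X_e$ is the set of taxa below it. The *PD* of a set of taxa is the length of the subtree joining them to the root.

Suppose that the taxa in a set $R$ are certain to survive and that each other taxon $j$ survives independently with probability $a_j$. Securing $R$ raises the expected *PD* by

$$f(R)=\sum_{e:\,X_e\cap R\ne\emptyset}\lambda_e\prod_{j\in X_e}(1-a_j).$$

This is the *PD* of $R$ in the *reduced tree*, in which edge $e$ has length $\lambda_e\prod_{j\in X_e}(1-a_j)$ (compare Pardi and Goldman, 2007). All lengths below refer to the reduced tree. We regard its edges as line segments and contract those of length zero, so taxa may coincide or lie at interior points.

Let $T(S)$ consist of the root and the paths from it to the taxa in $S$, so that $f(S)$ is the length of $T(S)$. The *depth* of taxon $j$ is $d_j=f(\{j\})$. We write $f(S\mid R)=f(S\cup R)-f(R)$, which can only decrease as $R$ grows.

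## The Sequential Noah's Ark Problem

In the NAP, paying $c_j>0$ raises the survival probability of $j$ from $a_j$ to $b_j$. Equivalently, the project *succeeds* with probability

$$p_j=\frac{b_j-a_j}{1-a_j},$$

in which case $j$ is secure, and otherwise it leaves the survival probability at $a_j$. Outcomes are independent. Let $A$ be the random set of taxa whose projects would succeed if funded.

A *policy* funds projects one at a time, each in full and at most once, and may use all earlier outcomes. We call each funding decision an *attempt*. The *gain* of a policy is $\mathbb E f(R)$, where $R\subseteq A$ is the set it secures. The problem is:

> GIVEN A TREE, VALUES $(a_j,b_j,c_j)$ AND A BUDGET $B$, FIND A POLICY OF MAXIMUM GAIN AMONG THOSE THAT NEVER SPEND MORE THAN $B$.

Denote the maximum by OPT. It is attained by a deterministic policy. Policies that ignore outcomes give the usual NAP. The data are rational, and we disregard projects with $b_j=a_j$ or $c_j>B$.

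Monitoring can be worth a great deal. Take $N$ edges of length 1 at the root, each ending in many taxa with unit cost and a small success probability $p$, and let $B=N/p$. The best fixed plan spreads its projects evenly and gains about $(1-1/e)N$. A policy that leaves each clade at its first success gains at least $N-\sqrt N$.

Put $t_j=c_j/p_j$, the cost per success. We write $c(S)$, $t(S)$ and $p(S)$ for sums over $S$, and call $p(S)$ the *mass* of $S$. Suppose that $Q$ is a set of attempts, each designated before its outcome is known, and that all have $t_j\le\tau$. The increments $t_j\mathbf 1_{j\in A}-c_j$ have conditional mean zero and conditional variance at most $\tau c_j$. Hence

$$\mathbb E|Q\cap A|=\mathbb E\,p(Q),\qquad \mathbb E\,t(Q\cap A)=\mathbb E\,c(Q),\qquad \mathbb E\big(t(Q\cap A)-c(Q)\big)^2\le\tau\,\mathbb E\,c(Q).\tag{1}$$

Note also that $p_jd_j\le\mathrm{OPT}$. After any history, the taxa that a feasible policy goes on to secure span expected length at most OPT, because the continuation is itself a feasible policy.

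## Scenario 1: Equal Costs and Concordant Success Probabilities

Two taxa *overlap* if their paths to the root share a segment of positive length. An instance is *concordant* if the taxa are numbered so that

$$p_i\ge p_j\quad\text{and}\quad d_i\ge d_j\qquad\text{whenever } i<j \text{ and the two taxa overlap.}\tag{2}$$

**Theorem 1.** *For a concordant instance with equal costs, the following greedy policy is optimal for every budget. While funds remain, fund the untried taxon $j$ that maximizes $p_jf(\{j\}\mid R)$, where $R$ is the set secured so far, breaking ties in favor of the smallest number.*

A concordant numbering exists if the tree is ultrametric and all $a_j=0$, whatever the $b_j$. One also exists on any tree if $(1-b_j)/(1-a_j)$ is constant, which is the first scenario of Hartmann and Steel (2006).

*Proof.* Let the budget allow $k$ attempts. For an ordering $\sigma$ of the taxa, define

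$$r_j^\sigma=p_j\,f\big(\{j\}\mid\{i\in A: i\text{ precedes }j\text{ in }\sigma\}\big).$$

Let $\Phi(\sigma)$ be the expected sum of the $k$ largest of these numbers. Write id for the numerical ordering.

*Claim (i). When the greedy policy funds $j$, we have $p_jf(\{j\}\mid R)=r_j^{\rm id}$. Its gain is $\Phi({\rm id})$.*

At any stage, form the residual instance by contracting $T(R)$ and deleting the tried taxa. Two taxa that still overlap have lost the same amount of depth, so (2) persists. The taxon chosen therefore overlaps no untried taxon with a smaller number in the residual instance.

It follows that a success at $i>j$ never covers a new part of the path of an untried $j$. It also follows that, when $j$ is chosen, no untried $i<j$ could cover any more of its path. This proves the first assertion.

If the policy is continued until every taxon has been tried, the successive values $p_jf(\{j\}\mid R)$ are nonincreasing. The first $k$ are thus the $k$ largest, and their expected sum is the gain.

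*Claim (ii). Moving any taxon $y$ to the front of* id *does not increase $\Phi$.*

We return $y$ to its place by adjacent swaps. It suffices to show that, for $x<y$, replacing $(1,\dots,x-1,y,x,\dots)$ by $(1,\dots,x-1,x,y,\dots)$ does not decrease $\Phi$. Only $r_x$ and $r_y$ are affected.

Condition on all outcomes except those of $x$ and $y$. Let $\ell$ be the length of their common path left uncovered by $A\cap\{1,\dots,x-1\}$. Nothing changes if $\ell=0$ or if both projects fail, so assume $\ell>0$.

Let $u\ge v$ be the distances from the fork of the two paths to $x$ and to $y$, and put $p=p_x\ge q=p_y$. With $M=p(\ell+u)$ and $N=q(\ell+v)$, the pair $(r_x,r_y)$ is as follows.

| Successes | Probability | Before the swap | After the swap |
|---|---|---|---|
| $x$ only | $p(1-q)$ | $(M,N)$ | $(M,qv)$ |
| $y$ only | $(1-p)q$ | $(pu,N)$ | $(M,N)$ |
| both | $pq$ | $(pu,N)$ | $(M,qv)$ |

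Another value $r_i$ can differ between the rows only if $i>x$ and $i$ lies below the fork. In that case (2) gives $r_i\le pu$ in every row. So the other values that exceed $pu$ are the same in all three rows.

Put $\theta=\max(pu,N)\le M$. If at least $k$ other values exceed $\theta$, then only the entries $M$ can matter, and the swap does no harm.

Otherwise, in the last two rows first raise an entry equal to $\theta$ to $M$. This increases the expected sum of the $k$ largest values by exactly $q(M-\theta)$. It remains to change the other entry in each row.

If $N\le pu$, the remaining changes lose at most $p(N-qv)=pq\ell=q(M-\theta)$.

If $N>pu$, let $\phi$ be the effect of raising the other entry from $pu$ to $N$. It is the same in all rows, and $0\le\phi\le N-pu$. It is lost in the first row and gained in the second. In the first and third rows the entry also falls from $pu$ to $qv$. The net loss is at most

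$$(p-q)(N-pu)+p(pu-qv)=q(M-N)=q(M-\theta).$$

This proves Claim (ii).

Now use induction on $k$. An optimal policy begins with some taxon $y$, and by induction we may assume that it continues greedily. Let $\sigma$ be id with $y$ moved to the front. By Claim (i), applied to the residual instance, the gain is the expected sum of at most $k$ of the numbers $r_j^\sigma$. This is at most $\Phi(\sigma)\le\Phi({\rm id})$, which is the greedy gain. ∎

### The Necessity of the Assumptions

Condition (2) cannot be dropped. Let $y$ have depth 19, let $x$ lie on its path at depth 10, and let $z$ lie on a separate edge of length 8. Take $p_x=p_z=1$, $p_y=1/2$ and $k=2$. The greedy policy funds $x$ and $z$ and gains 18. Funding $y$, followed by $z$ after a success and by $x$ after a failure, gains 18.5.

Equal costs are also needed. Let $B=1$. At the end of one edge of length 1, place a sure project of cost 1 and $m$ projects of cost $1/m$, each with success probability slightly above $1/m$. Choosing by expected gain per unit cost yields about $1-1/e$ for large $m$, whereas $\mathrm{OPT}=1$.

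## Scenario 2: Arbitrary Costs, Probabilities and Trees

**Theorem 2.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm that, given any instance of the sequential NAP, constructs a policy that never spends more than $B$ and has gain at least $(1-\varepsilon)\mathrm{OPT}$.*

The same factor then holds for total expected *PD*. Exact optimization is NP-hard, because a star tree with all $p_j=1$ gives the knapsack problem.

The proof rests on two observations. Attempts that can add only a short twig may be postponed, since their combined value is nearly determined by what is spent on them. The other attempts have bounded total mass, and they can be imitated at no extra cost by a bounded number of batches from a precomputed collection. Grouping unlikely trials into blocks is an established idea (Bhalgat et al., 2011; Li and Yuan, 2013; Fu et al., 2018). Here the batches must also preserve the overlaps between paths and respect the budget exactly.

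The postponed attempts are handled by the following lemma, which is proved in Appendix 1. Throughout, $\delta\le1/20$ is the reciprocal of an integer, and $O(\cdot)$ hides only absolute constants.

**Lemma 1.** *Suppose that $p_jd_j\le1$ and $t_j\le\delta^4b$ for all available taxa. In polynomial time one can compute a policy that never spends more than $b$, together with a lower bound $\gamma$ on its gain, such that*

$$\gamma\ge(1-5\delta)\big(\mathbb E f(S)-\delta\big)$$

*for every random set $S\subseteq A$ of available taxa with $t(S)\le b$. The set $S$ may be chosen with full knowledge of $A$.*

*Proof of Theorem 2.* We have $\max_jp_jd_j\le\mathrm{OPT}\le n\max_jp_jd_j$. Dividing all lengths by $2^i\max_jp_jd_j$, for one of $O(\log n)$ integers $i\ge0$, therefore gives

$$1/2<\mathrm{OPT}\le1,$$

unless $\mathrm{OPT}=0$ and there is nothing to prove. We also use a parameter $r\in\{\delta^{6^i}:0\le i<1/\delta\}$.

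For each scaling and each $r$, the algorithm computes a policy and a *score*, which is a lower bound on its gain. It returns the policy with the best score in the original units. It suffices to show that, with the correct scaling, some $r$ gives a score of at least $\mathrm{OPT}-O(\delta)$.

Define the constants

$$s=r^6,\quad K=1+\frac1{\delta r},\quad L=\frac1{\delta s},\quad \alpha_0=\frac{\delta^2}{22K^2(L+1)},\quad \alpha_{i+1}=\alpha_i^4,\quad \beta=\alpha_L^2 .$$

Then $s\le\delta^6$ and $sK\le\delta$. A taxon is *remote* if $d_j>1/\delta$, and *ordinary* otherwise. An ordinary taxon is *heavy* if $p_j\ge\beta$, and *light* otherwise.

### The Algorithm

*Remote taxa.* Put $m(S)=\sum_{j\in S}p_jd_j$. Every affordable set $S$ of remote taxa satisfies

$$m(S)<2,\qquad p(S)<2\delta.\tag{3}$$

Indeed, if $m(S)\ge2$, then some subset has $2\le m\le3$ and mass at most $3\delta$. Counting only the outcomes with exactly one success, that subset would gain at least $2(1-3\delta)>\mathrm{OPT}$. The second inequality follows from the first.

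Round each $p_jd_j$ down to a multiple of $\delta/n$. For each rounded total, find the cheapest set of remote taxa by the usual knapsack recursion (Ibarra and Kim, 1975), and keep it if it is affordable. This gives a polynomial family $\mathcal J$. For every affordable remote set $S$, some $J\in\mathcal J$ has $c(J)\le c(S)$ and $m(J)\ge m(S)-\delta$.

*Pools and groups.* A *grid point of level $i$* is a point of the tree at depth $is$, where $0\le i\le L$. An ordinary taxon $j$ has level $\lfloor d_j/s\rfloor$. For each $\ell\le L$ separately, hand all light taxa of level $\ell$ to the root. A grid point $v$ of level $i$ treats the taxa handed to it as follows.

1. Scan them in increasing order of $t_j$. Stop when the accepted taxa have mass at least $K$, or when none remain.
2. Accept a scanned taxon unless $i<\ell$ and the accepted taxa that share its grid point of level $i+1$ already have mass at least $\alpha_i^2$.
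3. Hand each rejected taxon to its grid point of level $i+1$, where the procedure is repeated.

The accepted and unscanned taxa form a *pool* with *anchor* $v$, and the accepted taxa form its *list*. The pools partition the light taxa. Each list is an initial segment of its pool in order of $t_j$, and either it is the whole pool or it has mass at least $K$. If $i<\ell$, at most $2\alpha_i^2$ of its mass lies at or below any one grid point of level $i+1$.

Cut each list into consecutive *groups*. Close a group as soon as its probability of containing a success reaches $\alpha_i$, and ignore any remainder. A set of mass $\alpha_i+\alpha_i^2$ already contains a success with probability at least $\alpha_i$, so each group has mass between $\alpha_i$ and $\alpha_i+2\alpha_i^2$.

Let $n_i$ be the number of pools anchored at level $i$. Then $n_0\le L+1$ and $n_{i+1}\le n_i(K+1)/\alpha_i^2$. Hence $n_{i+1}\alpha_{i+1}\le n_i\alpha_i/2$, and

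$$11K\sum_i n_i\alpha_i\le22K(L+1)\alpha_0\le\delta^2.\tag{4}$$

*Batch plans.* A *batch* is a heavy taxon, a group, or a member of $\mathcal J$. A *batch plan* adaptively funds at most $K/\beta$ heavy taxa and groups, and then one member of $\mathcal J$, always staying within the budget. For each batch it records one bit, namely whether the batch contained a success.

The plan then multiplies each edge length by the conditional probability, given the bits, that the edge is still uncovered. On this tree it runs the policy of Lemma 1 with the remaining budget $b$, using the unfunded ordinary taxa with $t_j\le\delta^4b$. Its score is

$$\mathbb E\,[\,f(\text{taxa secured by the batches})+\gamma\,],$$

which is at most its gain.

A state consists of a bounded number of disjoint batches and their bits, so there are polynomially many states. The conditional probabilities are products over batches. Backward induction therefore finds a batch plan of maximum score in polynomial time.

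Private randomness cannot improve this maximum. It remains to exhibit a randomized batch plan with score at least $\mathrm{OPT}-O(\delta)$.

### Postponing the Minor Attempts

The *height* of a point of $T(S)$ is its greatest distance to a member of $S$ below it. The *fringe* of $S$ is the set of points of height at most $s$, and $h(S)$ denotes its length. We need two properties.

* **(F1)** Any path down from the root meets the fringe in length at most $s$. This holds because, within $T(S)$, height falls at least as fast as depth increases.
* **(F2)** Deleting $j$ from $S$ lowers $h$ by at most $h_j=\min\{s,f(\{j\}\mid S\setminus\{j\})\}$, and $\sum_{j\in S}h_j\le h(S)$. Indeed, the heights of the remaining points can only fall, and the fringe points lost by deleting different taxa are disjoint.

For $0\le b\le B$, define

$$Z_b=\max\{h(S): S\subseteq A,\ t(S)\le b,\ \text{each } j\in S \text{ is ordinary with } t_j\le\delta^4b\},$$

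and let $z(b)=\mathbb EZ_b$. Since $h\le f$ and $\mathrm{OPT}\le1$, Lemma 1 gives $z(b)\le2$.

The Efron–Stein inequality (Boucheron et al., 2013) gives $\operatorname{Var}Z\le\sum_j\mathbb E\,(Z(A)-Z(A\setminus\{j\}))^2$ for any function $Z$ of $A$. Applying (F2) to a maximizing set, we obtain

$$\operatorname{Var}Z_b\le s\,z(b)\le2s.\tag{5}$$

Consider any policy. Call an attempt at an ordinary taxon $j$ *major* if $j$ would add more than $r$ to the subtree spanned by the earlier successful major attempts, and *minor* otherwise. Let $R_1$ and $R_2$ be the sets of major and minor successes. Let $C_2$ be the cost of the minor attempts, and let $Q_3$ be the set of remote taxa attempted.

*Claim (i). For some $r$ there is a feasible deterministic policy $\pi$ whose major attempts always have mass at most $K$ and include at most $K$ successes, and for which*

$$\mathbb E\,[\,f(R_1)+z(C_2)+m(Q_3)\,]\ge\mathrm{OPT}-O(\delta).\tag{6}$$

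Start with a deterministic optimal policy, and consider the subtree spanned by its ordinary successes. The $1/\delta$ candidate intervals $(s,r]$ are disjoint. For one of them, the points of this subtree with height in $(s,r]$ have expected length at most $\delta$. Fix that $r$.

Every point of the subtree outside $T(R_1)$ has only minor successes below it, and so has height at most $r$. Those of height at most $s$ belong to the fringe of $R_2$. Hence

$$\mathrm{OPT}\le\mathbb E\,[\,f(R_1)+h(R_2)+m(Q_3)\,]+\delta.\tag{7}$$

To replace $h(R_2)$ by $z(C_2)$, first fix $0<b\le B$. Consider the longest initial sequence of minor attempts whose cost is at most $b$. Let $S$ be the set of its successes with $t_j\le\delta^4b$, and let $N$ be the number of its other successes. Put $\xi=(t(S)/b-1)^+$. By (1),

$$\mathbb EN\le\delta^{-4},\qquad \mathbb E\xi^2\le\delta^4.$$

If $t(S)>b$, repeatedly delete a taxon with the smallest $h_j/t_j$ until the sum of the $t_j$ is at most $b$. By (F2), the ratio of $h$ to $t$ never decreases. The final sum is at least $(1-\delta^4)b$. In all cases, therefore, $h(S)\le Z_b(1+\xi)/(1-\delta^4)$.

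On the event $C_2\le b$ this gives

$$h(R_2)\le sN+Z_b+2Z_b(\xi+\delta^4).$$

Using (5), the bound $s\le\delta^6$ and the Cauchy–Schwarz inequality, we get

$$\mathbb E\big[(h(R_2)-z(b))^+\,\mathbf 1_{C_2\le b}\big]=O(\delta^2).\tag{8}$$

This also holds trivially for $b=0$.

Now divide the finitely many possible values of $C_2$ into $O(1/\delta)$ classes according to $\lfloor z(C_2)/\delta\rfloor$. Apply (8) to the largest value in each class, and sum. The result is

$$\mathbb E\,h(R_2)\le\mathbb E\,z(C_2)+O(\delta).$$

Together with (7), this proves (6) for the optimal policy.

Each major success adds more than $r$ to $f(R_1)$. So the expected number of major successes, which equals the expected mass of the major attempts, is at most $1/r$. Stop the policy as soon as that number or that mass exceeds $K-1$. This happens with probability at most $2\delta$.

Conditional on stopping, the expected loss in $f(R_1)$ is at most 1. Each of the other two terms in (6) is at most 2. Stopping therefore loses $O(\delta)$, which proves Claim (i).

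### Imitating the Major Attempts

We now simulate $\pi$. To distinguish its attempts from projects that are really funded, we call them *queries*.

*Claim (ii). A randomized procedure can answer the queries of $\pi$ with the correct joint distribution, while funding only heavy taxa and groups and using only their bits. The cost and mass it funds never exceed the cost and mass of the major queries. The set $R$ that it really secures satisfies $\mathbb Ef(R)\ge\mathbb Ef(R_1)-O(\delta)$.*

Answer minor and remote queries by private coin tosses with the probabilities $p_j$. Answer a major query at a heavy taxon by funding it.

Major queries at light taxa are handled separately in each pool. Let $\alpha=\alpha_i$, where $i$ is the level of the anchor. Use private coins until the major queries in the pool have reached mass $10K\alpha$. We call these the *opening* queries, and their mass is less than $11K\alpha$.

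The later major queries in the pool are divided into rounds. At the first query of a round, fund the next group on the list. Let $y\ge\alpha$ be the probability that this group contains a success. Draw $U$ uniformly from $[0,y]$ if it does, and uniformly from $(y,1]$ if it does not. Then $U$ is uniform on $[0,1]$ and independent of the past.

Report success to a query if

$$U\le1-\prod(1-p_j),$$

where the product runs over the queries of the round so far, including the current one. Close the round after a reported success, or when the next query would take its mass above $\alpha$.

Given all previous answers, each query $j$ is reported successful with probability exactly $p_j$. The simulated run thus has the correct distribution. Moreover, a reported success implies $U\le\alpha\le y$, so the group funded in that round really contains a success.

*Cost.* Suppose that the $k$th group of a pool is required, and let $x\le K$ be the mass of the major queries already answered in the pool. At most $K$ earlier rounds ended in success. Each other earlier round had mass greater than $\alpha-\alpha^2$. Thus

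$$x\ge10K\alpha+(k-1-K)(\alpha-\alpha^2)\ge8K\alpha+k(\alpha-\alpha^2).$$

In particular $k\alpha\le2K$, and it follows that $x\ge k(\alpha+2\alpha^2)$.

The list has mass at least $x$, since it is the whole pool or has mass at least $K$. It therefore contains $k$ groups, and these have total mass at most $x$. They consist of the taxa of the pool with the lowest cost per unit mass, $t_j$. Hence they cost no more than the major queries already made in the pool.

*Value.* By (1) and (4), the expected number of successful opening queries is at most $\delta^2$. Removing them from $R_1$ leaves a set $R_1'$ with $\mathbb Ef(R_1')\ge\mathbb Ef(R_1)-\delta$.

Form $R'\subseteq R$ from $R_1'$ by keeping the heavy taxa and replacing each light taxon by the first real success in the group of its round. Different light taxa correspond to different groups. A taxon and its replacement have the same anchor and level.

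Let $\hat f(S)$ be $s$ times the number of nonroot grid points in $T(S)$. Adding one ordinary taxon changes $f$ and $\hat f$ by amounts that differ by less than $s$. So $|f(S)-\hat f(S)|\le sK\le\delta$ for $S=R_1'$ and for $S=R'$.

Count the nonroot grid points on the paths to the heavy members of $R_1'$ and to the anchors of its light members. Add $\ell-i$ for each light member of level $\ell$ whose anchor has level $i$. Let $g$ be $s$ times the total. Clearly $\hat f(R_1')\le g$.

Say that a replacement with $i<\ell$ *collides* if its grid point of level $i+1$ lies on the path of another member of $R'$. If it does not collide, its $\ell-i$ grid points below the anchor belong to it alone. Therefore

$$\hat f(R')\ge g-\delta^{-1}\cdot(\text{number of colliding replacements}).$$

Condition on the bits and the private randomness. These determine the simulated run. They reveal nothing about where the successes lie within a group, so the replacements are conditionally independent. A replacement with $i<\ell$ passes through any specified grid point of level $i+1$ with probability at most $2\alpha_i^2/\alpha_i\le2\alpha_0$.

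The expected number of colliding replacements is consequently at most $2K^2\alpha_0\le\delta^2$. Combining these bounds gives $\mathbb Ef(R)\ge\mathbb Ef(R_1)-4\delta$, which proves Claim (ii).

### Completing the Plan

The simulation funds mass at most $K$, and hence at most $K/\beta$ batches. When it ends, fund a set $J\in\mathcal J$ with $c(J)\le c(Q_3)$ and $m(J)\ge m(Q_3)-\delta$. Since $\pi$ is feasible, the remaining budget is $b\ge C_2$. We have thus described a randomized batch plan.

By (3), a taxon $j\in J$ is the only success in $J$ with probability between $(1-2\delta)p_j$ and $p_j$. In that event it adds at least $d_j-f(R)$. The expected contribution of $J$ is therefore at least

$$(1-2\delta)\,\mathbb E\,m(J)-2\delta\,\mathbb Ef(R)\ge\mathbb E\,m(Q_3)-O(\delta),$$

where we used $\mathbb Ef(R)\le\mathrm{OPT}$. Let $R^+$ be the set secured by all the batches. Then $\mathbb E|R^+|\le K+1$.

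To bound $\gamma$, condition on the simulated run and all the bits. The unfunded taxa retain their original independent outcomes. Give the funded taxa fresh independent outcomes, choose a set attaining $Z_{C_2}$ for the combined outcomes, and delete its funded members. Call the result $S$.

Since $b\ge C_2$, the set $S$ is admissible in Lemma 1. The funded ordinary taxa have mass at most $K$, so (F2) shows that $h(S)$ has conditional mean at least $z(C_2)-sK$. By (F1),

$$f(S\mid R^+)\ge h(S)-s|R^+|.$$

The sets $S$ and $R^+$ are conditionally independent. The conditional mean of $f(S\mid R^+)$ is thus the expected length spanned by $S$ in the tree to which Lemma 1 is applied. Taking expectations, and using $z\le2$ and $sK\le\delta$, we obtain $\mathbb E\gamma\ge\mathbb E\,z(C_2)-O(\delta)$.

The score of the plan is therefore at least

$$\mathbb E\,[\,f(R_1)+m(Q_3)+z(C_2)\,]-O(\delta)\ge\mathrm{OPT}-O(\delta).$$

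Since $\mathrm{OPT}>1/2$, taking $\delta$ below a sufficiently small constant multiple of $\varepsilon$ completes the proof. ∎

## Remarks

Both theorems extend to the nonlinear expenditure–survival curves that Hartmann and Steel (2006, Appendix 1) convert into NAPs. For these curves, funds are spent in equal installments. The chance that an installment secures the taxon, given that the earlier ones failed, is nonincreasing. Treat each installment as a separate taxon at the same point of the tree.

A policy that uses these taxa out of order can be imitated by paying the installments in order. The cumulative success probability is then never smaller, so the two processes can be coupled through one uniform variable per taxon. Theorem 2 therefore applies, with running time polynomial in the number of installments. By Theorem 1, greedy spending is exactly optimal for all such curves when the tree is ultrametric and every $a_j=0$. Under these conditions, and with monitoring after each installment, the suggestion of Simianer et al. (2003) is correct.

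The degree of the polynomial in Theorem 2 grows extremely quickly as $\varepsilon$ decreases. The theorem shows that no constant-factor barrier exists on trees, but it does not provide a practical algorithm. We do not know whether the exponent can be made independent of $\varepsilon$.

Our model assumes independent outcomes, and it assumes that no taxon is lost while the manager waits for a result. Removing either assumption would require new ideas.

## Appendix 1

### A Greedy Policy for Inexpensive Successes

We prove Lemma 1 by charging for successes instead of attempts. This device comes from the analysis of Pandora's problem (Kleinberg et al., 2016; Singla, 2018), and the policy below is an index rule of that kind. We add the estimates needed to keep it within a fixed budget.

*Proof of Lemma 1.* If no taxa are available, take $\gamma=0$. Otherwise scale the costs so that $b=1$, and put $\tau=\delta^4$.

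Given weights $w_j\ge0$, the *cut point* $y_j$ is the point at depth $(d_j-w_j)^+$ on the path to $j$. Let $W$ be the length of the rooted subtree spanned by the cut points of the taxa in $A$. For every $S\subseteq A$,

$$f(S)\le W+w(S).\tag{9}$$

Discard the taxa whose cut point is the root. List the others by decreasing depth of cut point, breaking ties by a fixed numbering. The policy $\Gamma(w)$ goes through this list and funds $j$ exactly when $y_j$ is not on the path of a taxon already secured. Let $C$ be its cost and $R$ the set it secures.

By induction along the list, the event $F_j$ that $j$ is funded is the event that no earlier $i\in A$ has $y_i$ at or below $y_j$. So $\mathbb EC$ and $\mathbb EW$ are computable in polynomial time from products of failure probabilities. Also, $C$ is a nonincreasing function of $A$, and $W$ is a nondecreasing one.

Call two points *comparable* if one lies at or below the other. The cut points of $R$ are pairwise incomparable, and they span the same subtree as the cut points of $A$. The paths from them down to their taxa are disjoint, so

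$$f(R)=W+w(R).\tag{10}$$

*Variance of the cost.* If $y_i$ and $y_j$ are incomparable, then $F_i$ and $F_j$ are independent. Fix $i$, and let $I_i$ consist of $i$ and the later taxa whose cut points lie at or above $y_i$. For $j\in I_i$, the events $F_j\cap\{j\in A\}$ are disjoint and are contained in $F_i$. Hence

$$\sum_{j\in I_i}c_j\mathbb P(F_j)\le\tau\sum_{j\in I_i}p_j\mathbb P(F_j)\le\tau\,\mathbb P(F_i).$$

It follows that

$$\operatorname{Var}C\le2\sum_ic_i\sum_{j\in I_i}c_j\mathbb P(F_j)\le2\tau\,\mathbb EC.\tag{11}$$

*Changing one weight.* The set secured under the outcomes $A\setminus\{j\}$ does not depend on $w_j$. Restoring $j$ can add only $j$ to this set. It can remove only members whose cut points lie at or above $y_j$, and there is at most one of these. So $t(R)$ differs by at most $\tau$ from a quantity that does not depend on $w_j$. Since $\mathbb EC=\mathbb E\,t(R)$ by (1), changing $w_j$ changes $\mathbb EC$ by at most $2\tau$.

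*Choice of weights.* Start with $w_j=2nt_j$. Since $\mathbb Ef(R)\le\sum_jp_jd_j\le n$, equation (10) gives $\mathbb EC\le1/2$. Visit all available taxa cyclically, lowering one weight $w_j$ by $\delta t_j$ at each step. Stop as soon as $\mathbb EC\ge1-2\delta$ or all weights are zero. This takes polynomially many steps.

For the final weights put $\mu=\min_jw_j/t_j$. Then $\mu t_j\le w_j\le(\mu+\delta)t_j$ for all $j$, and $\mathbb EC\le1-\delta$. In addition, either $\mu=0$ or $\mathbb EC\ge1-2\delta$.

Run $\Gamma(w)$, halting if its next attempt is unaffordable. Nothing changes on the event $F=\{C\le1\}$. By (11) and Chebyshev's inequality, $\mathbb P(F^c)\le2\delta^2$.

Harris's inequality (Boucheron et al., 2013) states that nondecreasing functions of independent variables are nonnegatively correlated. Hence $\mathbb E[W\mathbf 1_F]\ge(1-2\delta^2)\mathbb EW$. Equations (1) and (11) give $\mathbb E\,t(R)^2\le4$, so $\mathbb E[t(R)\mathbf 1_{F^c}]\le3\delta$ by the Cauchy–Schwarz inequality.

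By (10), the gain is at least

$$(1-2\delta^2)\,\mathbb EW+\mu(\mathbb EC-3\delta)\ \ge\ (1-5\delta)(\mathbb EW+\mu).$$

Let $\gamma$ be the right-hand side. By (9), every random $S\subseteq A$ with $t(S)\le1$ satisfies $\mathbb Ef(S)\le\mathbb EW+\mu+\delta$. This proves the lemma. ∎
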